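# Generic Failure of the Maximum Principle in Time Optimal Parabolic Boundary Control with Point Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time optimal control to a point target is considered for linear second order parabolic equations with smooth, time independent coefficients on a smooth bounded domain. The control acts in the Dirichlet or Neumann data and ranges in any bounded closed convex subset of $L^2(\Gamma)$ with more than one point. For each initial state and time horizon, the generic admissible control, in the sense of Baire category for the weak\* topology, is shown to be the unique time optimal control for the state it reaches and to violate Pontryagin's maximum principle on every subinterval. For the unit ball of $L^2(\Gamma)$ the same holds for the generic $C^\infty$ control of unit norm, whose target is smooth. The proofs rest on an approximation theorem for the boundary observations of adjoint states.

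## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $n$, and let

$$\mathcal A=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_j)+\sum_{i=1}^d b_i\partial_i+c$$

be uniformly elliptic with real coefficients $a_{ij}=a_{ji},\,b_i,\,c\in C^\infty(\bar\Omega)$. We put $E=L^2(\Omega)$, $V=L^2(\Gamma)$ (so $V=\mathbb R^2$ if $d=1$) and $\partial_\nu=\sum n_ia_{ij}\partial_j$. For $u^0\in E$ we consider the system

$$(1.1)\qquad \partial_tu+\mathcal Au=0\ \text{ in }\Omega,\qquad u(0)=u^0,$$

controlled either by $u=f$ on $\Gamma$ (Dirichlet case) or by $\partial_\nu u=f$ on $\Gamma$ (Neumann case). Its solution is denoted by $u_f$. The admissible controls and the reachable sets are

$$(1.2)\qquad F_t=\{f\in L^\infty(0,t;V)\mid f(\tau)\in K\text{ a.e.}\},\qquad R_t=\{u_f(t)\mid f\in F_t\},$$

where $K\subset V$ is bounded, closed and convex and has more than one point. The standard choices are

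$$K_2=\{e\in V\mid \|e\|_V\le1\},\qquad K_\infty=\{e\in V\mid |e|\le1\text{ a.e. on }\Gamma\},$$

but controls acting on a part of $\Gamma$, or through finitely many actuators, are covered as well. A control $f\in F_T$ is *time optimal* for the target $u^1$ if $u_f(T)=u^1$ and $u^1\notin R_t$ for $0\le t<T$.

Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$ and $\mathcal B=\partial_\nu+n\cdot b$. Green's formula leads to the boundary operators

$$\beta p=p|_\Gamma,\quad \gamma p=-\mathcal Bp\quad\text{(Dirichlet case)},\qquad \beta p=\mathcal Bp,\quad \gamma p=p|_\Gamma\quad\text{(Neumann case)}.$$

An *adjoint state* on an open interval $I$ is a solution $p\in C^1(I;E)\cap C(I;H^2(\Omega))$ of

$$(1.3)\qquad \partial_tp=\mathcal A^*p,\qquad\beta p=0 .$$

We say that $f\in F_T$ *satisfies the maximum principle on* $I\subset(0,T)$ if there is an adjoint state on $I$ such that

$$(1.4)\qquad (\gamma p(t),f(t))_V=\max_{e\in K}\,(\gamma p(t),e)_V\quad\text{a.e. in } I,$$

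and such that $(\gamma p(t),\cdot)_V$ is nonconstant on $K$ for at least one $t$. Without the last requirement (1.4) would be void. For $K_2$ and $K_\infty$ the requirement is equivalent to $p\not\equiv0$, by unique continuation from zero Cauchy data (cf. [16]). This is a very weak form of the principle, since $I$ may be short and $p$ may blow up at its right end at any rate.

If the target is a ball $B(u^1,\varepsilon)\subset E$, $\varepsilon>0$, an adjoint state is obtained by separation. This is the setting of the approximation theory of Hoppe [11] (cf. also [12], [13]). Point targets are harder, because $R_t$ has no interior.

For distributed control with $V=E$, point targets have been studied since [2]. There Fattorini proved a maximum principle for targets in the domain of the generator and showed that singular extremals exist in general (cf. [6], [8], [9]). For boundary control of the heat equation, the bang-bang property is known for point targets (cf. [1], [7], [15], [17]), while multipliers have been obtained under additional hypotheses on the target, for instance for $u^1=0$ (cf. [7], [18], [19]). Christof [4] recently constructed a solution of a one-dimensional tracking problem with infinitely many switching times. That control satisfies the maximum principle, and its switching times accumulate only at $T$. To our knowledge it has remained open whether every time optimal boundary control satisfies (1.4), even locally.

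We show that the answer is negative for every system (1.1), (1.2), and that failure is the typical case. For any $u^0\in E$ and $T>0$ we prove the following.

(a) Every control in a dense $G_\delta$ subset of $F_T$, taken with the weak\* topology, is the unique time optimal control for its own terminal state and satisfies the maximum principle on no interval. The corresponding targets form a dense $G_\delta$ subset of $R_T$ (Theorem 4.3).

(b) For $K=K_2$, the generic control of class $C^\infty$ with $\|f(t)\|_V\equiv1$ has the same two properties (Theorem 5.1). For $K=K_\infty$, too, the principle fails on $(0,T)$ for certain targets in $C^\infty(\bar\Omega)$ (Theorem 5.2).

(c) For $K=K_2$ and generic targets, the minimum times for $B(u^1,\varepsilon)$ converge as $\varepsilon\to0$, but not at any rate prescribed in advance (Theorem 5.3).

The main step is Theorem 3.1: after division by a positive function of time, $\gamma p$ can approximate any smooth function on $[0,T]\times\Gamma$ together with any finite number of derivatives. The passage from there to (a) and (b) is in the spirit of the Baire category method for differential inclusions (cf. [3], [5]).

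## 2. INPUT MAPS AND RIGID CONTROLS

We first collect some standard facts. We fix $T>0$, write $F=F_T$ and $D=\operatorname{diam}K$, and omit subscripts on norms and inner products where no confusion can arise.

With the homogeneous boundary condition, $-\mathcal A$ generates an analytic semigroup $S(t)$ on $E$. In particular, each $S(t)$ is injective. The adjoint semigroup is generated by $-\mathcal A^*$ on $\{p\in H^2(\Omega)\mid\beta p=0\}$, an operator with compact resolvent. Adjoint states satisfy $p(t)=S^*(s-t)p(s)$ for $t\le s$. Hence they are smooth on $I\times\bar\Omega$ and real analytic as maps $I\to H^2(\Omega)$.

Since $\gamma:H^{7/4}(\Omega)\to V$ is bounded, the operators $Q(t)=(\gamma S^*(t))^*:V\to E$ are compact, norm continuous in $t>0$, and satisfy $\|Q(t)\|\le Ct^{-7/8}$ on $(0,T]$. The solution of (1.1) is (cf. [11], [20])

$$(2.1)\qquad u_f(t)=S(t)u^0+L_tf,\qquad L_tf=\int_0^tQ(t-\tau)f(\tau)\,d\tau .$$

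Consequently, for an adjoint state $p$ on $\mathbb R$, $y\in E$, $h\in L^\infty(0,T;V)$ and $0\le\tau\le T$,

$$(2.2)\qquad (p(T),S(T-\tau)y+L_Th)=(p(\tau),y)+\int_0^T(\gamma p(t),h(t))\,dt .$$

Given an orthonormal basis $(h_i)_{i\ge1}$ of $L^2(0,T;V)$, we put $|h|_w=\sum2^{-i}|(h,h_i)|$. This norm induces the weak\* topology on bounded subsets of $L^\infty(0,T;V)$ and makes $F$ a compact metric space. Unless stated otherwise, $F$ carries this topology. Note that

$$(2.3)\qquad |f-g|_w^2\le\|f-g\|^2_{L^2(0,T;V)}\le D\,\|f-g\|_{L^1(0,T;V)},\qquad f,g\in F .$$

**Lemma 2.1.** *The map $(t,f)\mapsto L_tf$ is continuous from $[0,T]\times F$ to $E$. In particular, $R_T$ is compact.*

**Proof.** The kernel $Q$ is a limit, in the $L^1$ norm of operator valued functions, of step functions with values of finite rank. For such kernels the assertion is clear, and the corresponding maps converge uniformly on $[0,T]\times F$. #

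We call $(\tau,y,g)\in[0,T]\times E\times F$ a *competitor* of $f\in F$ if

$$(2.4)\qquad g=f\ \text{ on }(0,\tau),\qquad S(T-\tau)y+L_T(g-f)=0 .$$

This means that $g$ leads from the state $u_f(\tau)+y$ at time $\tau$ to $u_f(T)$ at time $T$. We call $f$ *rigid* if $g=f$ for all its competitors. For $j=1,2,\dots$ we set

$$N_j=\{f\in F\mid f\text{ has a competitor with }\|y\|\le j,\ |g-f|_w\ge1/j\},$$

$$C_j=\{f\in F\mid u_f(\tau)=u^0\text{ for some }\tau\in[T/j,T]\}.$$

**Lemma 2.2.** *The sets $N_j$ and $C_j$ are closed. If $f\in F$ belongs to none of them, then $f$ is rigid and is the unique time optimal control for $u_f(T)$.*

**Proof.** Closedness of $C_j$ follows from Lemma 2.1. Let $f_i\to f$, where $f_i\in N_j$ has a competitor $(\tau_i,y_i,g_i)$ as in the definition. Along a subsequence, $\tau_i\to\tau$, $y_i\rightharpoonup y$ and $g_i\to g$. Strong continuity of $S^*$ gives $S(T-\tau_i)y_i\rightharpoonup S(T-\tau)y$. Thus (2.4) and both inequalities pass to the limit, and $f\in N_j$.

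A control outside all $N_j$ is rigid by definition. Suppose that $f$ is also outside all $C_j$, and that $u_h(t)=u_f(T)$ for some $t\le T$ and $h\in F_t$. Put $\tau=T-t$ and $y=u^0-u_f(\tau)$, and let $g=f$ on $(0,\tau)$ and $g=h(\cdot-\tau)$ on $(\tau,T)$. Then $(\tau,y,g)$ is a competitor. Hence $g=f$ and $S(t)y=0$, so that $u_f(\tau)=u^0$. This forces $\tau=0$ and $h=f$. #

A point $e_0\in K$ is *strongly exposed* by $v\in V$ if for each $\eta>0$ there is $\kappa>0$ such that

$$(2.5)\qquad e\in K,\quad (v,e_0-e)\le\kappa\quad\Longrightarrow\quad\|e-e_0\|\le\eta .$$

By a theorem of Lindenstrauss [14], a weakly compact convex subset of a separable Banach space is the closed convex hull of its strongly exposed points. We denote the set of these points of $K$ by $K^{\rm exp}$.

**Lemma 2.3.** *The step functions with values in $K^{\rm exp}$ are dense in $F$.*

**Proof.** Averaging over fine partitions shows that $K$-valued step functions are dense. Each value can be approximated by a convex combination of points of $K^{\rm exp}$. On an interval, such a combination is the weak\* limit of step functions which switch rapidly between these points in the corresponding proportions. #

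## 3. BOUNDARY OBSERVATIONS OF ADJOINT STATES

This section is devoted to the following result.

**Theorem 3.1.** *Let $\psi\in C^\infty([0,T]\times\Gamma)$, let $m\ge0$ be an integer and let $\delta>0$. Then there exist an adjoint state $p$ on $\mathbb R$ and a positive function $\omega\in C^\infty([0,T])$ such that, with $\tilde\psi=\gamma p/\omega$,*

$$(3.1)\qquad \|\tilde\psi-\psi\|_{C^m([0,T]\times\Gamma)}\le\delta,$$

$$(3.2)\qquad \|p(\tau)\|_E\le\delta\,\omega(t)\quad\text{whenever } 0\le\tau,\ \ \tau+\delta\le t\le T .$$

The state $p$ will be a superposition of solutions $e^{t\lambda}U_\lambda$ of the differential equation in (1.3). To define the weight we put, for $\operatorname{Re}\lambda>1$ and a parameter $\mu>0$,

$$\Theta(\lambda)=\int_{\mathrm e}^\lambda\log\log\zeta\,d\zeta,\qquad G_t(\lambda)=\exp\big(t\lambda-\mu\Theta(\lambda)\big),$$

using principal branches. These functions are holomorphic. Since $\Theta(x)/x\to\infty$ as $x\to+\infty$, the moments

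$$M_q(t)=\int_{\mathrm e}^\infty x^{q-1/2}G_t(x)\,dx,\qquad q,t\in\mathbb R,$$

are finite. They increase with $t$, and $M_q'=M_{q+1}$.

**Lemma 3.2.** *Let $x_t=\exp\exp(t/\mu)$. For each $q\in\mathbb R$ there is $C$ such that $M_q(t)\le Cx_t^qM_0(t)$ for all large $t$.*

**Proof.** The function $\Psi=\log G_t$ satisfies $\Psi''(x)=-\mu/(x\log x)$ on $[\mathrm e,\infty)$ and has its maximum at $x_t$. Integration over $[x_t,x_t+1]$ gives $M_0(t)\ge c_1x_t^{-1/2}G_t(x_t)$ with $c_1>0$.

The interval $|x-x_t|\le x_t/2$ contributes at most $Cx_t^qM_0(t)$ to $M_q(t)$. On this interval $-\Psi''\ge c_2/(x_t\log x_t)$ with $c_2>0$. Hence, for some $c_3>0$,

$$\Psi(x)\le\Psi(x_t)-c_3|x-x_t|/\log x_t$$

holds at its two endpoints, and by concavity everywhere outside it. The remaining contribution to $M_q(t)$ is therefore $G_t(x_t)\,O(x_t^{-N})$ for every $N$. #

**Lemma 3.3.** *Let $v\in C^\infty(\Gamma)$ and let $m,N\ge0$ be integers. For every sufficiently small $\mu>0$ there is an adjoint state $P$ on $\mathbb R$ such that*

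$$(3.3)\qquad \gamma P(t)=M_0(t)\,v+r(t),$$

*where, for $t\ge0$ and $0\le i\le m$,*

$$(3.4)\qquad \|r^{(i)}(t)\|_{C^m(\Gamma)}\le CM_{i-N}(t),\qquad \|P(t)\|_E\le CM_1(t).$$

**Proof.** We work with complex valued functions and take real parts at the end.

(i) *A boundary layer.* Let $\rho$ be the distance to $\Gamma$ in the Riemannian metric $(a_{ij})^{-1}$. It is smooth in a collar $\{\rho\le2\rho_0\}$, where $\sum a_{ij}\partial_i\rho\,\partial_j\rho=1$. On $\Gamma$ we have $\partial_\nu\rho=-\alpha$ with $\alpha=(\sum a_{ij}n_in_j)^{1/2}>0$. For $k\in\mathbb C$,

$$(\mathcal A^*+k^2)(e^{-k\rho}w)=e^{-k\rho}(k\,\mathcal Tw+\mathcal A^*w),$$

where $\mathcal T$ is the vector field $2\sum a_{ij}\partial_i\rho\,\partial_j$ plus a smooth term of order zero. Integrating along the normal geodesics, we can solve $\mathcal Tw=h$ smoothly in the collar, for smooth $h$, with any prescribed smooth values on $\Gamma$.

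Let $J\ge2$ be even. We put $w_0=0$ and solve successively $\mathcal Tw_j=-\mathcal A^*w_{j-1}$, $1\le j\le J$, prescribing on $\Gamma$

$$w_j=0\quad(j\text{ odd}),\qquad \alpha w_j+\mathcal Bw_{j-1}=0\quad(j\text{ even}).$$

We make one exception in each case: in the Neumann case we prescribe $w_1=v$, and in the Dirichlet case $\alpha w_2+\mathcal Bw_1=-v$.

Let $\chi$ be a smooth cutoff function which equals $1$ for $\rho\le\rho_0$ and is supported in $\{\rho<2\rho_0\}$. For nonreal $\lambda$ let $k=\sqrt{-\lambda}$ with $\operatorname{Re}k>0$, and set

$$W_\lambda=\chi\,e^{-k\rho}\sum_{j=1}^Jk^{-j}w_j .$$

On $\Gamma$ we have

$$W_\lambda=\sum_{j=1}^Jk^{-j}w_j,\qquad \mathcal BW_\lambda=\sum_{j=1}^Jk^{1-j}(\alpha w_j+\mathcal Bw_{j-1})+k^{-J}\mathcal Bw_J .$$

All odd powers of $k$ have been removed except one. Thus in both cases

$$(3.5)\qquad \beta W_\lambda=\pi_1(1/\lambda),\qquad \gamma W_\lambda=k^{-1}v+\pi_2(1/\lambda),$$

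where $\pi_1,\pi_2$ are polynomials with coefficients in $C^\infty(\Gamma)$. The residual is

$$(3.6)\qquad H_\lambda:=(\mathcal A^*-\lambda)W_\lambda=\chi e^{-k\rho}k^{-J}\mathcal A^*w_J+[\mathcal A^*,\chi]\Big(e^{-k\rho}\sum_{j=1}^Jk^{-j}w_j\Big).$$

(ii) *Correction on a contour.* For $\kappa>0$ and $x_0>\mathrm e$ consider the region

$$\Lambda=\{\lambda=x+\mathrm iy\mid x\ge x_0,\ |y|\le\kappa\sqrt x\,\log x\}.$$

If $\beta p=0$ and $\|p\|=1$, integration by parts gives

$$|\operatorname{Im}(\mathcal A^*p,p)|\le C\|\nabla p\|,\qquad \|\nabla p\|^2\le C\big(\operatorname{Re}(\mathcal A^*p,p)+C\big).$$

So the numerical range lies in a parabolic region $y^2\le C(x+C)$. Given $\kappa$, we take $x_0$ so large that the two curved branches of $\partial\Lambda$ have distance at least $1$ from this region and satisfy $|\lambda|\le2x$. The spectrum being discrete, we can also arrange that no eigenvalue has real part $x_0$. For nonreal $\lambda\in\partial\Lambda$ we then define $Z_\lambda$ by

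$$(\mathcal A^*-\lambda)Z_\lambda=H_\lambda,\qquad\beta Z_\lambda=0 .$$

Fix an integer $l\ge0$ with $H^{2l+2}(\Omega)\subset C^{m+1}(\bar\Omega)$. On the curved branches,

$$\operatorname{Re}k=\frac{|y|}{2\operatorname{Re}\sqrt\lambda}\ge\frac\kappa4\log x .$$

The commutator in (3.6) has order one and is supported in $\{\rho\ge\rho_0\}$. Hence

$$\|H_\lambda\|_{H^{2l}}\le Cx^l\big(x^{-J/2}+x^{-\kappa\rho_0/4}\big).$$

Moreover $\|Z_\lambda\|_E\le\|H_\lambda\|_E$ on these branches, and repeated use of elliptic regularity yields $\|Z_\lambda\|_{H^{2l+2}}\le Cx^{l+1}\|H_\lambda\|_{H^{2l}}$. We now fix $J$ and $\kappa$ so large that

$$(3.7)\qquad \|Z_\lambda\|_{H^{2l+2}}\le Cx^{-N-2}.$$

The function $U_\lambda=W_\lambda-Z_\lambda$ then satisfies

$$(3.8)\qquad \mathcal A^*U_\lambda=\lambda U_\lambda,\qquad \|U_\lambda\|_E\le Cx^{-1/2},\qquad \|U_\lambda\|_{H^2}\le Cx .$$

After enlarging $C$, these bounds also hold on the vertical part of $\partial\Lambda$, which is a compact subset of the resolvent set.

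(iii) *Superposition.* We have $|\Theta''(x+\mathrm iy)|\le1/(x\log x)$, and $\Theta'(x)$ is real. Taylor's formula therefore gives

$$\operatorname{Re}\Theta(\lambda)\ge\Theta(x)-\frac{y^2}{2x\log x}\ge\Theta(x)-\frac{\kappa^2}2\log x,\qquad\lambda\in\Lambda .$$

For $0<\mu\le2/\kappa^2$ it follows that

$$(3.9)\qquad |G_t(\lambda)|\le x\,G_t(x),\qquad \lambda\in\Lambda,\ t\in\mathbb R .$$

We orient $\partial\Lambda$ so that it comes in along the lower branch and leaves along the upper one, and define

$$P(t)=\frac1{2\mathrm i}\int_{\partial\Lambda}G_t(\lambda)\,U_\lambda\,d\lambda .$$

By (3.8) and (3.9), $P\in C^\infty(\mathbb R;H^2(\Omega))$ and $P'=\mathcal A^*P$. By Cauchy's theorem and (3.9), the polynomials in (3.5) contribute nothing to the integral. In particular $\beta P=0$, so $P$ is an adjoint state.

Next, $k^{-1}=\pm\mathrm i\lambda^{-1/2}$ for $\pm\operatorname{Im}\lambda>0$. Cauchy's theorem in the upper and lower halves of $\Lambda$ gives

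$$\frac1{2\mathrm i}\int_{\partial\Lambda}G_t(\lambda)k^{-1}d\lambda=\int_{x_0}^\infty G_t(x)x^{-1/2}dx .$$

Thus (3.3) holds with

$$r(t)=-v\int_{\mathrm e}^{x_0}G_t(x)x^{-1/2}dx-\frac1{2\mathrm i}\int_{\partial\Lambda}G_t(\lambda)\,\gamma Z_\lambda\,d\lambda .$$

On the curved branches $|d\lambda|\le C\,dx$, so their contributions to $r^{(i)}$ and $P$ obey (3.4) by (3.7)–(3.9). The vertical segment and the integral over $[\mathrm e,x_0]$ contribute $O(e^{x_0t})$ for $t\ge0$. This is $O(M_q(t))$ for every $q$, as one sees by restricting the integral defining $M_q$ to $[x_0,x_0+1]$. #

**Proof of Theorem 3.1.** Polynomials in $e^t$ with coefficients in $C^\infty(\Gamma)$ approximate $\psi$ in $C^m([0,T]\times\Gamma)$; one may take Bernstein polynomials in the variable $e^t$. It therefore suffices to treat

$$\psi(t)=\sum_{j=0}^{j_0}e^{jt}v_j,\qquad v_j\in C^\infty(\Gamma).$$

Replacing $\mathcal A$ by $\mathcal A-j$ does not change $\beta$ and $\gamma$. We apply Lemma 3.3 to each of these operators, with $v=v_j$, $N=m+1$ and one common $\mu$. This gives functions $P_j$ with

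$$P_j'=(\mathcal A^*-j)P_j,\qquad\beta P_j=0,\qquad\gamma P_j=M_0v_j+r_j .$$

The scalar factor $M_0$ is the same for all $j$. For large $s>0$ we set

$$p(t)=\sum_{j=0}^{j_0}e^{jt}P_j(t+s),\qquad\omega(t)=M_0(t+s).$$

Then $p$ is an adjoint state for $\mathcal A$, and

$$\tilde\psi(t)-\psi(t)=\sum_{j=0}^{j_0}e^{jt}\,(r_j/M_0)(t+s).$$

The $i$-th derivative of $r_j/M_0$ is a linear combination of terms

$$\frac{r_j^{(i_0)}}{M_0}\,\frac{M_{i_1}}{M_0}\cdots\frac{M_{i_l}}{M_0},\qquad i_0+\dots+i_l=i .$$

For $i\le m$, (3.4) and Lemma 3.2 bound each of them in $C^m(\Gamma)$, at the point $t+s$, by $Cx_{t+s}^{\,i-m-1}\le C/x_s$. This proves (3.1) for large $s$.

Finally, $xe^{-\delta x}\le C_\delta/x$ for $x>0$. For $\tau$ and $t$ as in (3.2) we obtain

$$\|p(\tau)\|\le CM_1(t+s-\delta)\le CC_\delta M_{-1}(t+s)\le C'x_s^{-1}\omega(t),$$

with $C'$ independent of $s$. Hence (3.2) also holds for large $s$. #

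**Remark.** Theorem 3.1 has no counterpart for distributed control with $V=E$ and self-adjoint $\mathcal A$. In that case the observation is $p$ itself, and its component along an eigenfunction cannot change sign.

## 4. GENERIC TIME OPTIMALITY AND FAILURE OF THE MAXIMUM PRINCIPLE

We now use Theorem 3.1 to show that the sets $N_j$ and $C_j$ have no interior points. The two lemmas which follow will be needed again in Section 5.

**Lemma 4.1.** *Let $p,\omega,\tilde\psi,\delta$ be as in Theorem 3.1, and let $f\in F$ satisfy (1.4) on $(0,T)$ with this $p$. Then for every competitor $(\tau,y,g)$ of $f$ we have $(\tilde\psi,f-g)\ge0$ a.e., and*

$$(4.1)\qquad \int_0^T(\tilde\psi(t),f(t)-g(t))\,dt\le\delta\Big(\|y\|+D\max_t\|\tilde\psi(t)\|_V\Big).$$

**Proof.** The integrand is nonnegative by (1.4) and vanishes on $(0,\tau)$. The part of the integral over $(\tau,\tau+\delta)\cap(0,T)$ is at most $\delta D\max\|\tilde\psi\|$. If $\tau+\delta<T$, let $\omega_0>0$ be the minimum of $\omega$ on $[\tau+\delta,T]$. By (2.2), (2.4) and (3.2),

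$$\omega_0\int_{\tau+\delta}^T(\tilde\psi,f-g)\,dt\le\int_0^T(\gamma p,f-g)\,dt=(p(\tau),y)\le\delta\,\omega_0\|y\| .$$

Division by $\omega_0$ completes the proof. #

**Lemma 4.2.** *Let $\xi\mapsto f_\xi\in F$ be a $C^1$ map from a neighbourhood of $0\in\mathbb R^2$ into $C^1([0,T];V)$, such that all $f_\xi$ coincide on $[T/j,T]$. Suppose that*

$$\partial f_\xi/\partial\xi_i\,\big|_{\xi=0}=\chi_i(t)\,e(t),\qquad i=1,2,$$

*where $\chi_1,\chi_2\ge0$ are nonzero smooth functions with disjoint supports, and the $V$-valued function $e$ is continuous and nowhere zero on these supports. Then $f_\xi\notin C_j$ for almost all $\xi$ near $0$.*

**Proof.** Let $h=(c_1\chi_1+c_2\chi_2)e$ with $(c_1,c_2)\ne0$. There is a smooth $\psi$ such that $c_i(\psi(t),e(t))>0$ on $\operatorname{supp}\chi_i$ whenever $c_i\neq0$. For small $\delta$ the function $\tilde\psi$ of Theorem 3.1 has the same property, and (2.2) gives $(p(T),L_Th)>0$. Thus the derivative of $\xi\mapsto L_Tf_\xi$ at $0$ is injective, and

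$$|\xi-\xi'|\le C\|L_T(f_\xi-f_{\xi'})\|\qquad\text{for }\xi,\xi'\text{ near }0 .$$

Write $u_\xi$ for the trajectory of $f_\xi$. For $\tau\ge T/j$ we have $L_T(f_\xi-f_{\xi'})=S(T-\tau)(u_\xi(\tau)-u_{\xi'}(\tau))$. Moreover, the $u_\xi$ are uniformly Lipschitz on $[T/j,T]$, since $S$ is analytic and

$$\frac d{dt}L_tf_\xi=Q(t)f_\xi(0)+L_tf_\xi' .$$

Hence $u_\xi(\tau)=u^0=u_{\xi'}(\tau')$ with $\tau,\tau'\in[T/j,T]$ implies

$$|\xi-\xi'|\le C\|u_{\xi'}(\tau')-u_{\xi'}(\tau)\|\le C'|\tau-\tau'| .$$

The set of small $\xi$ with $f_\xi\in C_j$ is therefore a Lipschitz image of a subset of $\mathbb R$, and has planar measure zero. #

**Theorem 4.3.** *Let $K\subset V$ be bounded, closed and convex with more than one point, and let $u^0\in E$, $T>0$. In both the Dirichlet and the Neumann case there is a dense $G_\delta$ set $\mathcal G\subset F_T$ with the following properties.*

(i) *Every $f\in\mathcal G$ is rigid and is the unique time optimal control for $u_f(T)$.*

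(ii) *Every $f\in\mathcal G$ takes its values a.e. in the closure of $K^{\rm exp}$. On every subinterval of $(0,T)$, the closed convex hull of its essential range is $K$.*

(iii) *No $f\in\mathcal G$ satisfies the maximum principle on any subinterval of $(0,T)$.*

(iv) *The targets $u_f(T)$, $f\in\mathcal G$, form a dense $G_\delta$ subset of $R_T$ in the norm of $E$.*

**Proof.** *Step 1: $N_j$ is nowhere dense.* By Lemmas 2.2 and 2.3 it suffices to approximate a step function $f_0$ with values in $K^{\rm exp}$ by controls outside $N_j$. Let $f_0=e_i$ on the interval $I_i$, and let $v_i$ strongly expose $e_i$. Given $\eta>0$, choose $\kappa>0$ such that (2.5) holds for all pairs $e_i,v_i$.

There are a smooth $\psi$ and a set $X\subset[0,T]$ of measure at most $\eta$ such that $\|\psi(t)-v_i\|\le\kappa/(4D)$ on $I_i\setminus X$. We apply Theorem 3.1 with $m=0$. For small $\delta$,

$$(4.2)\qquad \|\tilde\psi(t)-v_i\|\le\kappa/(2D),\qquad t\in I_i\setminus X .$$

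Let $f$ maximize $\int_0^T(\gamma p,f)\,dt$ over the compact set $F$. Replacing $f$ on measurable sets by the elements of a countable dense subset of $K$, we see that (1.4) holds on $(0,T)$.

For almost all $t\in I_i\setminus X$ we thus have $(\tilde\psi(t),e_i-f(t))\le0$. By (4.2) and (2.5) this gives $\|f(t)-e_i\|\le\eta$, whence

$$(4.3)\qquad \|f-f_0\|_{L^1(0,T;V)}\le\eta\,(T+D).$$

For the same $t$, any $e\in K$ with $\|e-e_i\|>\eta$ satisfies

$$(\tilde\psi(t),f(t)-e)\ge(\tilde\psi(t),e_i-e)\ge\kappa/2 .$$

Distinguishing the cases $\|e-e_i\|\le\eta$ and $\|e-e_i\|>\eta$, we obtain

$$\|f(t)-e\|\le2\eta+\frac{2D}\kappa\,(\tilde\psi(t),f(t)-e),\qquad e\in K .$$

By Lemma 4.1, every competitor of $f$ with $\|y\|\le j$ therefore satisfies

$$(4.4)\qquad \|f-g\|_{L^1(0,T;V)}\le\eta\,(2T+D)+\frac{2D\delta}\kappa\Big(j+D\max_t\|\tilde\psi(t)\|\Big).$$

We choose first $\eta$ and then $\delta$ small. By (2.3), (4.3) and (4.4), $f$ is as close to $f_0$ as we please and does not belong to $N_j$.

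*Step 2: $C_j$ is nowhere dense.* Fix distinct points $e',e''\in K$. The controls $f\in F\cap C^1([0,T];V)$ which equal $(e'+e'')/2$ on some interval $(0,t_0)$, $0<t_0<T/j$, are dense in $F$. Given such an $f$, take $\chi_1,\chi_2$ as in Lemma 4.2 with supports in $(0,t_0)$, and put

$$f_\xi=f+(\xi_1\chi_1+\xi_2\chi_2)(e'-e'').$$

These controls are admissible for small $\xi$. By Lemma 4.2, $f$ is a limit of controls outside $C_j$.

*Step 3: definition of $\mathcal G$.* Let $I\subset(0,T)$ be an interval with rational endpoints, let $v$ belong to a fixed countable dense subset of $V$, and let $q<\max_{e\in K}(v,e)$ be rational. The set

$$(4.5)\qquad \{f\in F\mid (v,f(t))\le q\ \text{ a.e. in } I\}$$

is closed. It is nowhere dense, because one can leave it by changing $f$ on an arbitrarily short interval.

Furthermore, $f\mapsto\|f\|_{L^2(0,T;V)}$ is lower semicontinuous on $F$, so its points of continuity form a dense $G_\delta$ set. Let $\mathcal G$ consist of those points of continuity which lie in none of the sets $N_j$, $C_j$ and (4.5). By Baire's theorem $\mathcal G$ is a dense $G_\delta$ set.

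*Step 4: verification of (i)–(iv).* Assertion (i) is Lemma 2.2.

Let $f\in\mathcal G$. By Lemma 2.3, $f$ is the weak\* limit of step functions with values in $K^{\rm exp}$. Their $L^2$ norms converge to that of $f$, so they converge in $L^2(0,T;V)$, and a subsequence converges a.e. This is the first part of (ii). If the essential range of $f$ on some interval were contained in a proper closed convex subset of $K$, strict separation and the boundedness of $K$ would place $f$ in one of the sets (4.5). This proves (ii).

Now let (1.4) hold on an interval $I$, and let $t_0\in I$, $v=\gamma p(t_0)$, $\eta>0$. Since $\gamma p$ is continuous,

$$(v,f(t))\ge\max_{e\in K}(v,e)-\eta$$

for almost all $t$ near $t_0$. By (ii) the same inequality holds with any point of $K$ in place of $f(t)$. As $\eta$ and $t_0$ were arbitrary, $(\gamma p(t_0),\cdot)$ is constant on $K$ for every $t_0\in I$. This proves (iii).

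Finally, $\Phi(f)=u_f(T)$ maps $F$ continuously onto $R_T$, so $\Phi(\mathcal G)$ is dense. By the uniqueness in (i), its complement in $R_T$ is $\Phi(F\setminus\mathcal G)$, which is a countable union of compact sets. This proves (iv). #

## 5. APPLICATIONS

We first take $K=K_2$, the constraint used in [11]. The controls in Theorem 4.3 are very irregular, and one might hope that smoothness of the control or of the target restores the maximum principle. To see that it does not, consider

$$F^\infty=\{f\in C^\infty([0,T]\times\Gamma)\mid\|f(t)\|_V=1\text{ for all }t\}$$

with the $C^\infty$ topology. It is a closed subset of a Fréchet space, hence a Baire space.

**Theorem 5.1.** *Let $K=K_2$, $u^0\in E$ and $T>0$. Every $f$ in a dense $G_\delta$ subset of $F^\infty$ is the unique time optimal control, among all admissible controls, for the target $u_f(T)\in C^\infty(\bar\Omega)$, and satisfies the maximum principle on no subinterval of $(0,T)$.*

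**Proof.** Smoothness of $u_f(T)$ follows from parabolic regularity. The inclusion $F^\infty\subset F$ is continuous, so $N_j\cap F^\infty$ and $C_j\cap F^\infty$ are closed in $F^\infty$. We show that they have no interior points there.

Let $f_0\in F^\infty$ and $m\ge0$. Apply Theorem 3.1 with $\psi=f_0$. For small $\delta$ we have $1/2\le\|\tilde\psi(t)\|\le2$. The control $f(t)=\tilde\psi(t)/\|\tilde\psi(t)\|$ belongs to $F^\infty$, satisfies (1.4), and tends to $f_0$ in $C^m$ as $\delta\to0$. For $e\in K_2$,

$$(\tilde\psi(t),f(t)-e)\ge\tfrac12\big(1-(f(t),e)\big)\ge\tfrac14\|f(t)-e\|^2 .$$

By Lemma 4.1, competitors with $\|y\|\le j$ satisfy $\|f-g\|^2_{L^2(0,T;V)}\le4\delta(j+4)$. Hence $f\notin N_j$ for small $\delta$.

Since $\dim V\ge2$, near any $t_0\in(0,T)$ there is a function $e$, smooth in $t$ and on $\Gamma$, with $\|e(t)\|=1$ and $e(t)\perp f_0(t)$. For smooth scalar $h$ supported near $t_0$,

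$$(5.1)\qquad f^h(t)=\cos h(t)\,f_0(t)+\sin h(t)\,e(t)$$

belongs to $F^\infty$. Taking $t_0<T/j$ and $h=\xi_1\chi_1+\xi_2\chi_2$, we infer from Lemma 4.2 that $f_0$ is a limit in $F^\infty$ of controls outside $C_j$.

Next, for rational $t_0\in(0,T)$ and $j\ge1$ consider the closed set

$$(5.2)\qquad \{f\in F^\infty\mid\|f^{(l)}(t_0)\|_V\le j^{\,l}\,l!\ \text{ for all }l\ge1\}.$$

Given $f_0$ and $m$, take $l>m$ and use (5.1) with

$$h(t)=a\,\frac{(t-t_0)^l}{l!}\,\chi\Big(\frac{t-t_0}\eta\Big),$$

where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. This adds $a\,e(t_0)$ to the $l$-th derivative at $t_0$, so $f^h$ lies outside (5.2) for large $a$. For fixed $a$ we have $f^h\to f_0$ in $C^m$ as $\eta\to0$. Thus (5.2) is nowhere dense.

Let $f\in F^\infty$ lie outside all $N_j$, $C_j$ and (5.2). By Lemma 2.2 it is the unique time optimal control. If it satisfied the maximum principle on an interval, then on a smaller interval we would have $\gamma p\ne0$ and $f=\gamma p/\|\gamma p\|$. So $f$ would be real analytic there, with values in $V$, and would belong to one of the sets (5.2). #

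We turn to the pointwise constraint $K=K_\infty$, treated for the heat equation in [7] and [17].

**Theorem 5.2.** *Let $K=K_\infty$, $u^0\in E$ and $T>0$.*

(i) *Every measurable function $f_0:(0,T)\times\Gamma\to\{-1,1\}$ can be changed on a set of arbitrarily small measure into a control which is time optimal for its terminal state and satisfies the maximum principle on no interval.*

(ii) *Let $0<T_1<T$ and $F'=\{f\in F\mid f=1\text{ on }(T_1,T)\times\Gamma\}$. Every $f$ in a dense $G_\delta$ subset of $F'$ is the unique time optimal control, among all admissible controls, for the target $u_f(T)\in C^\infty(\bar\Omega)$. It satisfies the maximum principle on no interval which meets $(0,T_1)$, in particular not on $(0,T)$.*

**Proof.** (i) Strongly exposed points are extreme, so by Theorem 4.3(ii) the elements of $\mathcal G$ take only the values $\pm1$. If $f_i\in\mathcal G$ and $f_i\to f_0$ in $F$, then

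$$2\operatorname{meas}\{f_i\ne f_0\}=\int_0^T(f_0,f_0-f_i)\,dt\to0 .$$

(ii) We repeat the proof of Theorem 4.3 in the compact space $F'$. The constant $1$ is strongly exposed by $v=1$, since $(1,1-e)\ge\frac12\|1-e\|^2$ on $K_\infty$. In Step 1 we may therefore take $f_0\in F'$ and $\psi=1$ on $[T_1,T]\times\Gamma$. For $\delta<1$, (3.1) gives $\tilde\psi>0$ on that set, so the maximizer $f$ belongs to $F'$. In Step 2 we take $f\in F'$ and $t_0<T_1$, and in (4.5) we use only intervals $I\subset(0,T_1)$.

The controls of $F'$ outside $N_j$, $C_j$ and these sets (4.5) form a dense $G_\delta$ set, and Lemma 2.2 applies to them. If (1.4) holds for one of them on an interval $I$ meeting $(0,T_1)$, Step 4 gives $\gamma p=0$ on $I\cap(0,T_1)$. By analyticity $\gamma p=0$ on all of $I$. The target is smooth because the boundary data are constant near $t=T$. #

We conclude with two consequences for approximation methods. For $f\in F$ let $t_\varepsilon(f)$ be the minimum time for the target ball $B(u_f(T),\varepsilon)$, that is,

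$$t_\varepsilon(f)=\inf\{t\ge0\mid\operatorname{dist}(u_f(T),R_t)\le\varepsilon\}.$$

We shall use null controllability in the following form: there is $C$ such that each $y\in E$ can be steered to $0$ in time $T/2$ by a boundary control $h$ with $\|h\|_{L^\infty(0,T/2;V)}\le C\|y\|$. This is a standard consequence of the interior null controllability theorem of [10]. One lets $y$ evolve freely until time $T/4$, extends the resulting smooth state and the coefficients to a larger domain, controls from a region at positive distance from $\bar\Omega$, and takes boundary values on $\Gamma$.

**Theorem 5.3.** *Let $K=K_2$, $u^0\in E$ and $T>0$.*

(i) *Let $\sigma(\varepsilon)>0$ tend to $0$ as $\varepsilon\to0$. For all $f$ in a dense $G_\delta$ subset of $F$ contained in $\mathcal G$,*

$$t_\varepsilon(f)\to T,\qquad\text{but}\qquad\limsup_{\varepsilon\to0}\frac{T-t_\varepsilon(f)}{\sigma(\varepsilon)}=\infty .$$

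(ii) *Let $d\ge2$, let $V_i\subset V$ be finite dimensional subspaces, and let $\sigma_i>0$ tend to $0$. For all $f$ in a dense $G_\delta$ subset of $F$ contained in $\mathcal G$,*

$$\limsup_{i\to\infty}\ \sigma_i^{-1}\operatorname{dist}_{L^2(0,T;V)}\big(f,L^2(0,T;V_i)\big)=\infty .$$

**Proof.** (i) For $f\in\mathcal G$, the convergence $t_\varepsilon(f)\to T$ follows from time optimality, Lemma 2.1 and the compactness of $F$. If the upper limit is finite, then $f$ belongs to one of the closed sets

$$Y_j=\{f\in F\mid\operatorname{dist}(u_f(T),R_t)\ge\varepsilon\ \text{ whenever }0<\varepsilon\le1/j,\ 0\le t<T-j\sigma(\varepsilon)\}.$$

All elements of $Y_j$ are time optimal. To prove that $Y_j$ is nowhere dense, it is thus enough to show that the controls with $\|f\|_{L^\infty(0,T;V)}<1$, which are dense, are not time optimal.

For such an $f$ and small $\tau>0$, let $h$ steer $y=u^0-u_f(\tau)$ to $0$ as above, and extend $h$ by zero. Since $y\to0$ as $\tau\to0$, the control $f(\tau+\cdot)+h$ is admissible for small $\tau$. It leads from $u^0$ to $u_f(T)$ in time $T-\tau$.

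(ii) The set of $f\in F$ whose distance from $L^2(0,T;V_i)$ is at most $j\sigma_i$ for all $i$ is convex and closed in $L^2(0,T;V)$, hence closed in $F$. Suppose that it has an interior point $f$, and let $(e_l)$ be an orthonormal sequence in $V$. For some fixed $\eta\in(0,1)$ the set then contains $(1-\eta)f+\eta e_l$ for all large $l$. As $l\to\infty$, the distance of these controls from $L^2(0,T;V_i)$ has lower limit at least $\eta\sqrt T$. Hence $\eta\sqrt T\le j\sigma_i$ for all $i$, which is impossible.

In both cases the assertion now follows from Baire's theorem. #
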